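# Persistence-Based Clustering without Density Values: Lower Bounds on Unknown Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The persistence-based algorithm of Chazal, Guibas, Oudot and Skraba finds the number of prominent peaks of a Lipschitz density on a Riemannian manifold with positive convexity radius. It takes both pairwise distances and density values as input. We study what is lost when only the distances are given.

If the manifold may have a boundary, no uniform guarantee survives. For every sample size, no algorithm can reliably tell one cluster from two, even from exact distances on flat manifolds for which all the parameters of the original guarantee are uniformly controlled.

On closed manifolds, a worst-case error $\eta$ in the distances forces a prominence gap of order $\sqrt\eta$, whereas order $\eta$ suffices for large samples when the density is given. We show that this lower bound is tight. For $n$ points on closed surfaces with bounded area and convexity radius bounded below, the optimal gap is $\Theta(\sqrt\eta+(\log n/n)^{1/4})$, with no curvature assumption. In dimension $m\ge3$, under an additional upper curvature bound, it is $\Theta(\sqrt\eta)$ once $n/\log n\ge\eta^{-m}$. The upper bounds concern information only and do not come with an efficient algorithm.

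**Key-words:** clustering, topological persistence, minimax lower bound, convexity radius, density estimation.

## 1 Introduction

Density-based clustering looks for the peaks of the density $f$ from which the data were drawn. A density is a ratio of probability to volume. In Euclidean space, the sample estimates the numerator and the denominator is known. On an unknown Riemannian manifold, the denominator has to be learned too.

Chazal, Guibas, Oudot and Skraba [5] gave a clustering algorithm that merges peaks according to their persistence. They proved that it finds the right number of clusters when a gap separates the prominent peaks of $f$ from the others. Their geometric hypotheses are very weak. The manifold may have a boundary, and it enters their bound only through its convexity radius, its covering numbers and the volumes of its balls. However, approximate values of $f$ are part of the input. They analyze an estimator of these values in Euclidean space, and in their conclusion they ask what can be done on an unknown manifold. The strongest conceivable answer is that the density input is redundant, so that their guarantee holds from distances alone.

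Work on estimation over unknown manifolds has used other hypotheses. Balakrishnan *et al.* [2] and Berenfeld and Hoffmann [3] observe ambient coordinates and bound the reach from below. The closest precedent for our first theorem is in [3], where it is shown that density estimation from coordinates is not uniformly possible without a reach bound. We grant the algorithm exact geodesic distances instead. Berry and Sauer [4] give consistent estimators on a fixed manifold with boundary, whereas our concern is uniformity over manifolds, as in [5].

Fefferman *et al.* [8] reconstruct a manifold from distances with error $\eta$, up to bi-Lipschitz distortion of order $\eta^{2/3}$, under two-sided curvature bounds. Under an upper curvature bound alone, volume is known to be continuous for noncollapsed convergence [12, 11], but we need a sharp modulus. Independent random errors, which can be averaged out [9], pose a different problem from the worst-case errors considered here.

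**Our contributions.** We show that the density input is not redundant, and we determine the cost of removing it. The table gives the prominence gap needed to count clusters from $n$ points with distance error $\eta$, for large $n$ and small $\eta$. In every row, the volume and the Lipschitz constant of $f$ are bounded above and the convexity radius is bounded below.

| Input | Manifolds of dimension $m\ge2$ | Gap |
|---|---|---|
| distances and density | any of the classes below | $O(\eta+(\log n/n)^{1/(m+1)})$ suffices, essentially by [5] |
| exact distances | flat, with boundary, with balls of volume $\gtrsim r^m$ | gap $1/2$ is not enough for any $n$ |
| distances | closed surfaces | $\Theta(\sqrt\eta+(\log n/n)^{1/4})$ |
| distances | closed, curvature bounded above | $\Theta(\sqrt\eta)$ if $n/\log n\ge\eta^{-m}$ |

The lower bounds (Section 3) hold for all algorithms. On a manifold with boundary, we hide volume in many small pieces, each of which the sample visits at most once. On a closed manifold, we change the metric and the density together while keeping the sampling measure fixed.

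The matching upper bound (Section 4) rests on an inequality showing that local volumes depend in a Lipschitz way on the distance function (Proposition 4.3). Its proof expresses volume through mixed second derivatives of the distance. This idea comes from integral geometry, and Ivanov [10] used it to compare volumes of nearby metrics. Here the two metrics are close only in their distances, and their curvatures are unbounded.

## 2 Mathematical Background

### 2.1 Manifolds and densities

All manifolds are compact, connected and of dimension $m\ge2$. We write $d$ for the geodesic distance, $B(x,r)$ for a closed ball, and $\mathrm{vol}$ for the Riemannian volume. A ball is *strongly convex* if any two of its points are joined by a unique shortest path, and this path stays in the ball. The *convexity radius* $\varrho_c(X)$ is the supremum of the radii below which all balls are strongly convex. Densities are taken with respect to $\mathrm{vol}$.

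**Definition 2.1** *The class $\mathcal C_m(\rho,V,\kappa,c)$ consists of the pairs $(X,f)$ where $X$ is a closed $m$-manifold with $\varrho_c(X)\ge\rho$ and $\mathrm{vol}(X)\le V$, and $f$ is a $c$-Lipschitz density. If $m\ge3$, the sectional curvature must also be at most $\kappa>0$. If $m=2$, there is no curvature condition.*

### 2.2 Counting prominent peaks

As in [5], we filter $X$ by the superlevel-sets of $f$. When we count peaks, we assume that $f$ is tame. A point of the 0-th persistence diagram $\mathrm D_0f$ records the birth and death levels of a component. Their difference is its *prominence*, which is infinite for the oldest component.

The diagram is *$(d_1,d_2)$-separated* if each off-diagonal point either has prominence less than $d_1$, or has prominence at least $d_2$ and birth level greater than $d_2$. Points of the second kind are *prominent*, and $d_2-d_1>0$ is the *gap*.

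Let $L=(x_1,\dots,x_n)$ be drawn i.i.d. from $f$. An algorithm receives a symmetric matrix $D$ with
$$|D_{jk}-d(x_j,x_k)|\le\eta\qquad\text{for all }j,k,$$
and must output the number of prominent peaks. The errors may depend arbitrarily on the sample. The algorithm knows $\eta,d_1,d_2$ and the class of $(X,f)$. It may be randomized and has unlimited computing power.

The algorithm of [5] also receives values $\hat f$ on $L$ and parameters $\delta,\tau$. It builds the graph with edges $\{D_{jk}\le\delta\}$ and orders the vertices by $\hat f$, breaking ties arbitrarily. It outputs one cluster for each *root*. A root is a vertex $v$ with $\hat f(v)\ge\tau$ that cannot reach a higher vertex by a path on which $\hat f>\hat f(v)-\tau$.

The following variant of Theorems 4.8 and 5.1 of [5] is proved in Appendix A. It allows $X$ to have a boundary.

**Lemma 2.2** *Let $f$ be tame and $c$-Lipschitz, with a $(d_1,d_2)$-separated diagram. Suppose that $\eta\le\delta/4$, that $2c\delta\le e$, that $|\hat f-f|\le e$ on $L$, and that every point of $\{f\ge e\}$ is within $\delta/4$ of $L$. If $d_1+4e<\tau<d_2-5e$, then the number of roots equals the number of prominent peaks.*

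Suppose that $\mathrm{vol}(X)$ is bounded and that small balls have volume at least $vr^m$. Take $\hat f=f$, $e=2c\delta$ and $\delta=C(\eta+(\log n/n)^{1/(m+1)})$ for a large constant $C$. By [5, Lemma 4.3], the sampling hypothesis of Lemma 2.2 then holds with high probability. This gives the first row of the table.

## 3 Lower Bounds

### 3.1 Manifolds with boundary

**Theorem 3.1** *For each $m\ge2$ there is $v>0$ with the following property. Consider the pairs $(X,f)$ such that:*

- *$X$ is a flat $m$-manifold with smooth boundary, $\varrho_c(X)\ge1/4$ and $\mathrm{vol}(X)\le2$;*
- *every ball of radius $r\le1/4$ has volume at least $vr^m$;*
- *$f$ is a tame $6$-Lipschitz density with values in $[3/4,8/3]$;*
- *$\mathrm D_0f$ is $(0,1/2)$-separated, with one or two prominent peaks.*

*For every $n$ and every $\varepsilon>0$, every algorithm that receives the exact distances errs with probability at least $1/2-\varepsilon$ on one of these pairs.*

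The first two conditions bound the covering numbers by $Cr^{-m}$. Hence, when density values are given, Theorem 4.8 of [5] applies to this whole family with a single sample size.

**Proof.** We first treat $m=2$. Fix $n$, let $N$ be a large perfect square, and put $s=N^{-1/2}$. All asymptotics are as $N\to\infty$.

*The surfaces.* The *spine* is the rectangle $[0,1]\times[-s,0]$. A *leaf* is a copy of the trapezoid
$$\{(t,y):0\le y\le s,\ |t|\le y+1/(8N)\}.$$
For $j=1,\dots,N$, glue the bottom side of a leaf $Q_j$ to the top side of the spine, centered at $t_j=(j-\frac12)/N$. The gluing is abstract, so different leaves are disjoint even though their drawings in the plane overlap.

Round all corners at a scale much smaller than $1/N$, in the same way for every leaf. The small pieces added at reflex corners count as part of the leaf. Each leaf then has the same area $A=(1+o(1))/N$. It meets the spine in a straight segment, its *door*, which lies in the middle half of $[(j-1)/N,j/N]$.

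For $\xi\in\{0,1\}^N$, let $X_\xi$ be the spine together with the leaves for which $\xi_j=1$. This is a simply connected flat surface with smooth boundary. Such a surface is CAT(0), by [1] and the Cartan–Hadamard theorem. Its convexity radius is therefore infinite.

A path that enters and leaves a leaf can be shortcut along the door. Consequently,

$(*)$ *the distance between two points does not depend on which other leaves are present.*

*The densities.* Let $\lambda:[0,1]\to[0,1]$ be the nondecreasing surjection that equals $t_j$ on the middle half of $[(j-1)/N,j/N]$ and has slope 2 elsewhere. Define $\pi=\lambda(t)$ on the spine and $\pi=t_j$ on $Q_j$. This map is 2-Lipschitz, and the preimage of every interval is path-connected.

Let $\varphi$ be one of the two profiles
$$\varphi_1(t)=2-|2t-1|,\qquad \varphi_2(t)=1+|2t-1|.$$
Choose the $\xi_j$ independently, with $\Pr[\xi_j=1]=1/\varphi(t_j)\ge1/2$, and set
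$$f_\xi=\frac{\varphi\circ\pi}{Z},\qquad Z=\int_{X_\xi}\varphi\circ\pi=A\sum_j\xi_j\varphi(t_j)+O(s).$$
The diagram of $f_\xi$ is that of $\varphi$, scaled by $1/Z$. We have $\mathbb EZ\to1$, and the sum has variance $O(1/N)$.

With probability $1-o(1)$, therefore, $Z\in[3/4,4/3]$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every subinterval of $[0,1]$ of length $s$ contains the centers of at least $sN/4$ leaves of $X_\xi$. Call $\xi$ *good* if both events occur.

For good $\xi$, the conditions on $f_\xi$ and on the total volume hold. There is one prominent peak for $\varphi_1$ and there are two for $\varphi_2$.

It remains to check the volumes of balls. Rounding is a uniformly bi-Lipschitz change, so we may ignore it. Every point lies in a convex planar piece of diameter at most $3s$ and area at least $s^2$. Shrinking this piece towards the point gives the bound for $r\le20s$. For $20s\le r\le1/4$, the ball contains all the leaves centered in some interval of length $r/2$. Their total area is at least
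$$\frac r{4s}\cdot\frac{sN}4\cdot\frac1N=\frac r{16}\ge\frac{r^2}4 .$$

*The law of the sample.* Regard every $X_\xi$ as a subset of the surface with all $N$ leaves. Let $P_\varphi$ be the law of the sample, averaged over $\xi$. Let $U$ be the uniform distribution on the union of the $N$ leaves.

Consider an $n$-tuple of points in distinct leaves $j_1,\dots,j_n$, and let $E$ be the event that these leaves are all present. At this tuple, the density of $P_\varphi$ is
$$\Pr[E]\prod_{k=1}^n\varphi(t_{j_k})\cdot\mathbb E[Z^{-n}\mid E]=\mathbb E[Z^{-n}\mid E].$$
By Jensen's inequality, this is at least
$$\big(NA+2nA+O(s)\big)^{-n}=(1-o(1))(NA)^{-n},$$
uniformly in the tuple. Such tuples have $U^{\otimes n}$-measure $1-o(1)$. Hence $P_\varphi$ is within $o(1)$ of $U^{\otimes n}$ in total variation, for both profiles. Conditioning on $\xi$ being good changes $P_\varphi$ by a further $o(1)$.

By $(*)$, the distance matrix is a function of the tuple alone. Its laws under the two profiles are thus within $o(1)$ of each other, while the correct answers differ. Averaged over the two profiles and over good $\xi$, the error probability is at least $1/2-o(1)$. Some pair attains this bound.

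*Higher dimensions.* Multiply by the flat torus $\mathbb R^{m-2}/\mathbb Z^{m-2}$, and let $f$ be independent of the new coordinates. Balls of radius less than $1/4$ lift isometrically to the CAT(0) space $X_\xi\times\mathbb R^{m-2}$, so they are strongly convex. The other properties are inherited from $X_\xi$, and the new coordinates carry no information about $\varphi$. □

### 3.2 Closed manifolds

The next theorem is stated for one choice of parameters. It then holds for every larger class.

**Theorem 3.2** *For each $m\ge2$ there are $a_0,c_1,n_0>0$ such that the following hold for the class $\mathcal C_m(1/8,2,1,1)$, restricted to $(0,a)$-separated diagrams with $0<a\le a_0$.*

*(i) If $a\le c_1\sqrt\eta$, then for every $n$, every algorithm errs with probability at least $1/2$ on some instance.*

*(ii) If $n\ge n_0$ and $a\le c_1(\log n/n)^{1/(m+2)}$, then every algorithm errs with probability at least $1/3$ on some instance, even if $\eta=0$.*

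Part (ii) is the classical lower bound for detecting a bump at an unknown location [13]. We include it to obtain the complete rate on surfaces.

**Proof.** We work on the torus $\mathbb R^m/\mathbb Z^m$. Fix a smooth radial bump $b$ with $b(0)=1$ that decreases strictly to zero at radius 1 and vanishes beyond. Let $\sigma>0$ be a small constant depending on $m$. In this proof, $C$ does not depend on $\sigma$ or $a$.

(i) Put $h=a/\sigma^2$, and choose $a_0$ so that $h\le1/16$. Fix points $p_1,p_2$ at distance $1/2$. Fix a smooth cutoff $\zeta$ equal to 1 on $B(0,1/16)$ and supported in $B(0,1/8)$. Define
$$u_0(x)=\sigma\sum_{j=1}^2\zeta(x-p_j)\sqrt{h^2+|x-p_j|^2},\qquad w(x)=1+2a\sum_{j=1}^2b\Big(\frac{x-p_j}h\Big).$$
Let $u_1=u_0-\frac1m\log w$ and $g_i=e^{2u_i}g_{\rm flat}$. Let $f_0$ be the constant density of $g_0$, and let $f_1=wf_0$. Since $\mathrm{vol}_{g_1}=w^{-1}\mathrm{vol}_{g_0}$, the pairs $(g_0,f_0)$ and $(g_1,f_1)$ define *the same probability measure*.

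*Both pairs belong to the class.* We have $|u_i|+|\nabla u_i|\le C\sigma$. On $B(p_j,h)$, the Hessian of $u_0$ is at least $\sigma/(3h)$, while that of $\log w$ has norm at most $Ca/h^2=C\sigma^2/h$. On the rest of $B(p_j,1/16)$, the function $u_1=u_0$ is convex. Elsewhere its Hessian has norm at most $C\sigma$. For small $\sigma$, it follows that $\mathrm{Hess}\,u_i\ge-C\sigma$ everywhere.

The sectional curvature of $e^{2u}g_{\rm flat}$ on the plane spanned by flat-orthonormal vectors $e,e'$ is
$$e^{-2u}\big(-\partial_e^2u-\partial_{e'}^2u+(\partial_eu)^2+(\partial_{e'}u)^2-|\nabla u|^2\big).$$
For $u=u_i$, this is at most $C\sigma\le1$.

Geodesics of $g_i$ have Euclidean curvature at most $|\nabla u_i|\le1$. A contractible closed geodesic therefore has Euclidean length at least $2\pi$, and a noncontractible one has Euclidean length at least 1. Thus all closed geodesics have $g_i$-length at least $1/2$.

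Klingenberg's lemma now gives injectivity radius at least $1/4$, and Whitehead's estimate gives $\varrho_c\ge1/8$; see [6, Chapter 5]. For small $\sigma$, both volumes lie in $[1/2,2]$, and $f_1$ has Lipschitz constant at most $Ca/h=C\sigma^2\le1$.

*The answers differ.* The diagram of $f_0$ has one off-diagonal point. That of $f_1$ has two, and the finite prominence is $2af_0\ge a$. Both diagrams are $(0,a)$-separated.

*The distances are close.* We have $\mathrm{dist}_{g_1}\le\mathrm{dist}_{g_0}$. A $g_1$-shortest path has $g_1$-length at most $4h$ between its first and last visits to the Euclidean ball $B(p_j,h)$. Inside these two balls, $g_0$-lengths exceed $g_1$-lengths by a factor at most $1+2a$. Outside, they agree. Hence
$$0\le\mathrm{dist}_{g_0}-\mathrm{dist}_{g_1}\le16ah=16a^2/\sigma^2 .$$
If $a\le\sigma\sqrt\eta/4$, the exact $g_0$-distance matrix is a legal input for both pairs. It has the same law in both cases, so the algorithm errs with probability at least $1/2$ on one of them.

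(ii) Use the flat metric and bumps of radius $a/\sigma$. Choose translates $b_0,b_1,b_1',\dots,b_N,b_N'$ with disjoint supports, where $N$ is of order $a^{-m}$. Put
$$f_0=\frac{1+2ab_0}{Z},\qquad f_j=f_0+\frac{2a(b_j-b_j')}{Z},$$
where $Z\in[1,2]$ normalizes $f_0$. These densities are 1-Lipschitz and have $(0,a)$-separated diagrams. The first has one prominent peak and the others have two. The dips do not disconnect any superlevel-set, because $m\ge2$.

The integral $\int(f_j-f_0)(f_l-f_0)/f_0$ vanishes for $j\ne l$ and is $O(a^{m+2})$ for $j=l$. The $\chi^2$-divergence of $\frac1N\sum_jf_j^{\otimes n}$ from $f_0^{\otimes n}$ is therefore at most
$$N^{-1}\exp\big(O(na^{m+2})\big).$$
For small $c_1$ and large $n_0$, this is at most $1/25$. The total variation distance is then at most $1/10$, which proves (ii). □

## 4 Theoretical Guarantees

### 4.1 Overview of the results of the section

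Fix a class $\mathcal C=\mathcal C_m(\rho,V,\kappa,c)$. From now on, constants depend only on its parameters.

**Theorem 4.1** *There are $C,h_0>0$ with the following property. Let $n\ge2$, and suppose that*
$$h=\sqrt\eta+(\log n/n)^{1/(2m)}\le h_0 .$$
*Then there is an estimator $\hat f$, depending on $D$ alone, such that for every $(X,f)\in\mathcal C$, with probability at least $1-1/n$,*
$$\max_j|\hat f(x_j)-f(x_j)|\le Ch .$$
*On the same event, suppose that $f$ is tame and that $\mathrm D_0f$ is $(d_1,d_2)$-separated with $d_2-d_1>10Ch$. Then the algorithm of [5], run with $\hat f$, $\delta=4h$ and $\tau=(d_1+d_2)/2$, outputs the correct number of clusters.*

Together with Theorem 3.2, this gives the last two rows of the table, for every class containing $\mathcal C_m(1/8,2,1,1)$.

Counting sample points in balls and dividing by the Euclidean volume would not suffice. A small ball around a cone point of angle $4\pi$ has twice the Euclidean area, and such a point can be smoothed at an arbitrarily small scale with nonpositive curvature. We therefore compare the unknown manifold with other manifolds of the class.

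Section 4.2 derives the estimates that replace curvature bounds. Section 4.3 shows that distances determine local volumes, and Section 4.4 builds the estimator.

### 4.2 Jacobi fields and volumes of balls

**Lemma 4.2** *There are $\rho_0,\Lambda>0$ such that every $(X,f)\in\mathcal C$ has the following properties.*

*(a) The injectivity and convexity radii exceed $\rho_0$.*

*(b) If $J$ is a normal Jacobi field along a unit-speed geodesic and $J(0)=0$, then on $[0,\rho_0]$ the norm $|J|$ is nondecreasing and $|J(t)|\ge t|J'(0)|/2$.*

*(c) For $r\le\rho_0$, we have $\Lambda^{-1}r^m\le\mathrm{vol}\,B(x,r)\le\Lambda r^m$.*

*(d) $f\le\Lambda$.*

**Proof.** The injectivity radius is at least $2\varrho_c(X)$; see [7]. Spheres of radius less than $\rho$ are thus smooth and bound convex balls. Their second fundamental forms are nonnegative, so $\langle J,J'\rangle\ge0$ on $[0,\rho)$. This gives (a) and the monotonicity in (b).

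For $m\ge3$, take $\rho_0=\min\{\rho/4,\kappa^{-1/2}\}$. Rauch's theorem gives the rest of (b). By Günther's comparison theorem, the ratio of $\mathrm{vol}\,B(x,r)$ to the volume of the model ball of curvature $\kappa$ is nondecreasing on $(0,\rho_0]$, and it starts at 1. Since $\mathrm{vol}(X)\le V$, this gives (c).

For $m=2$, take $\rho_0=\rho/4$ and regard normal Jacobi fields as scalar functions. Fix $R<\rho$. Let $J,K$ be the solutions with
$$J(0)=K(R)=0,\qquad J'(0)=1,\qquad K'(R)=-1.$$
Monotonicity from both endpoints gives $J'\ge0\ge K'$ on $[0,R]$. The Wronskian is constant:
$$J'K-JK'=J(R)=K(0).$$
On $[r,R]$, it is at most $J'K(r)-J(R)K'$. Integrating over this interval gives $(R-r)J(R)\le2J(R)K(r)$, that is,
$$K(r)\ge(R-r)/2 .$$
At $r=0$, we obtain $J(R)\ge R/2$. This proves (b) and the lower bound in (c).

The Wronskian also gives $J'(r)\le J(R)/K(r)\le2J(R)/(R-r)$. Hence $J(r)\le8rJ(R)/\rho$ whenever $r\le\rho/4$ and $\rho/2\le R<\rho$. Average over $R$ and integrate over directions. The circle of radius $r$ then has length at most $16Vr/\rho^2$, which proves the upper bound in (c).

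Finally, $f\ge f(x)-c\rho_0$ on $B(x,\rho_0)$ and $\int f=1$. So (d) follows from (c), after increasing $\Lambda$. □

### 4.3 Distances determine local volumes

Fix a smooth function $\beta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. For a given $h$, write $\chi_x=\beta(d(x,\cdot)/h)$.

**Proposition 4.3** *Let $X,X'$ be manifolds from the class $\mathcal C$. Let $h\le\rho_0/100$ and $0<\varepsilon\le h/100$. Suppose that finite families $(x_k)$ in $X$ and $(x_k')$ in $X'$, with a distinguished index $0$, satisfy*
$$|d(x_k,x_l)-d'(x'_k,x'_l)|\le\varepsilon\qquad\text{for all }k,l.$$
*Suppose also that every point of $B(x_0,10h)$, and every point of $B(x_0',10h)$, is within $\varepsilon$ of the corresponding family. Then*
$$\Big|\int_X\chi_{x_0}\,\mathrm{dvol}-\int_{X'}\chi_{x_0'}\,\mathrm{dvol}'\Big|\le C\varepsilon h^{m-1}.$$

**Proof.** Rescale so that $h=1$. The constants in Lemma 4.2(b) and (c) are unchanged. Let $U$ and $U'$ be the open balls of radius 10 around $x_0$ and $x_0'$. They are diffeomorphic to $\mathbb R^m$, and we orient them arbitrarily.

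*Step 1: a smooth map with bounded derivative.* Among the $x_k$ in $B(x_0,11)$, choose a maximal $\varepsilon$-separated subfamily. Every point of $U$ is at distance less than $2\varepsilon$ from one of its members.

For each member, choose a smooth cutoff $\beta_k$ with values in $[0,1]$, equal to 1 on $B(x_k,2\varepsilon)$, supported in $B(x_k,3\varepsilon)$, and with gradient at most $2/\varepsilon$. By Lemma 4.2(c), each point lies in at most $C$ of these supports.

Let $[p,q]_t$ be the point at parameter $t\in[0,1]$ on the shortest path from $p$ to $q$. Start with the constant map $\Phi=x_0'$ on $U$. Go through the subfamily in any order, each time replacing
$$\Phi(x)\quad\text{by}\quad[\Phi(x),x_k']_{\beta_k(x)} .$$
All values stay in the convex ball $B(x_0',12)$, so the final map is well defined and smooth.

Fix $x\in U$ and a member $x_k$ with $d(x,x_k)<2\varepsilon$. After step $k$, the map is constant near $x$, with value $x_k'$. At most $C$ later steps affect it near $x$. Each moves $\Phi(x)$ towards a point of the convex ball $B(x_k',6\varepsilon)$, so $\Phi(x)$ remains in that ball.

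By the monotonicity in Lemma 4.2(b), the derivative of $[p,q]_t$ in $p$ has norm at most 1. Each later step therefore increases $|\mathrm d\Phi|$ at $x$ by at most $12\varepsilon\cdot2/\varepsilon$. We obtain, for all $x,y\in U$ and all $l$,
$$|\mathrm d\Phi|\le C,\qquad|d'(\Phi x,x'_l)-d(x,x_l)|\le9\varepsilon,\qquad|d'(\Phi x,\Phi y)-d(x,y)|\le17\varepsilon.\tag{1}$$

By (1) with $l=0$, the map $\Phi$ is proper over the open ball of radius 8 around $x_0'$, so it has a degree there. Construct $\Psi:U'\to X$ in the same way. By (1) for both maps, $\Psi\circ\Phi$ moves the points of $B(x_0,9)$ by at most $20\varepsilon$. It is therefore homotopic to the identity along short geodesics.

Pulling back an $m$-form supported in $B(x_0,1)$ gives $\deg\Phi\cdot\deg\Psi=1$. Thus $\deg\Phi=\pm1$, and $\Phi\times\Phi$ has degree 1.

*Step 2: a formula for volume.* On $U\times U$, split the exterior derivative as $\mathrm d_x+\mathrm d_y$. Put
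$$S(x,y)=\tfrac12d(x,y)^2,\qquad\omega=\mathrm d_x\mathrm d_yS .$$
The covector $\mathrm d_xS$ is dual to $-\exp_x^{-1}(y)$. By Lemma 4.2(b) and the Gauss lemma, $\exp_x^{-1}$ has derivative of norm at most 2. Hence $|\omega|\le C$.

The map $(x,y)\mapsto(x,\mathrm d_xS)$ is a diffeomorphism onto an open subset of $T^*X$. Up to sign, it pulls the canonical symplectic form back to $\omega$.

Fix a smooth $\psi\ge0$ that vanishes on $[1/2,\infty)$ and satisfies $\int_{\mathbb R^m}\psi(|v|^2/2)\,\mathrm dv=1$. Let $G(x,y)=\chi_{x_0}(x)\psi(S(x,y))$. Integrating over the fibers of $T^*X$ gives
$$\int_{U\times U}G\,\omega^m=\pm\,m!\int_X\chi_{x_0}\,\mathrm{dvol}.\tag{2}$$
The sign depends only on $m$, as one sees on the diagonal. The same formula holds on $X'$, with $S',\omega',G'$.

*Step 3: comparison.* Let $\tilde S,\tilde\omega,\tilde G$ be the pullbacks of $S',\omega',G'$ by $\Phi\times\Phi$. Since this is a product map, $\tilde\omega=\mathrm d_x\mathrm d_y\tilde S$. Since it has degree 1,
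$$\int\tilde G\,\tilde\omega^m=\int G'\,\omega'^m .$$
By (1), we have $|\tilde\omega|\le C$ and $|S-\tilde S|+|G-\tilde G|\le C\varepsilon$. Both $G$ and $\tilde G$ are supported in $B(x_0,3)\times B(x_0,3)$, which has volume at most $C$. Consequently,
$$\Big|\int(G-\tilde G)\,\tilde\omega^m\Big|\le C\varepsilon .\tag{3}$$

Now let $\Theta=\sum_{k=0}^{m-1}\omega^k\wedge\tilde\omega^{m-1-k}$. This form is bounded, has bidegree $(m-1,m-1)$, and satisfies $\mathrm d_x\Theta=\mathrm d_y\Theta=0$. Applying Stokes' theorem once in each variable gives
$$\int G\,(\omega^m-\tilde\omega^m)=\int G\,\mathrm d_x\mathrm d_y(S-\tilde S)\wedge\Theta=\int(S-\tilde S)\,\mathrm d_x\mathrm d_yG\wedge\Theta .\tag{4}$$
The form
$$\mathrm d_x\mathrm d_yG=\psi'(S)\,\mathrm d\chi_{x_0}\wedge\mathrm d_yS+\chi_{x_0}\psi''(S)\,\mathrm d_xS\wedge\mathrm d_yS+\chi_{x_0}\psi'(S)\,\omega$$
is bounded. It involves no second derivative in $x$ alone or in $y$ alone, which is why no lower curvature bound is needed. So (4) is at most $C\varepsilon$ in absolute value.

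Combining this with (2) and (3), and undoing the rescaling, proves the proposition. □

### 4.4 Estimating the density

Let $h$ be as in Theorem 4.1. Then $\eta\le h^2$ and $\log n/n\le h^{2m}$. Call a configuration $(X,f,x_1,\dots,x_n)$, with $(X,f)\in\mathcal C$, *typical* if it satisfies the following two conditions for a constant $C_0$.

**(T1)** Every $y$ with $f(y)\ge h$ lies within $C_0h^2f(y)^{-1/m}$ of some $x_k$.

**(T2)** For every $j$, at most $C_0nh^m$ of the points lie in $B(x_j,2h)$, and
$$\Big|\frac1n\sum_k\chi_{x_j}(x_k)-\int\chi_{x_j}f\,\mathrm{dvol}\Big|\le C_0h^{m+1}.$$

**Lemma 4.4** *For suitable $C_0$ and $h_0$, an i.i.d. sample is typical with probability at least $1-1/n$.*

**Proof.** By Lemma 4.2(c), a maximal $h^2$-separated subset of $X$ has at most $Ch^{-2m}\le Cn$ points. For each of its points $z$ with $f(z)\ge h/2$, consider the ball around $z$ of radius $C_1h^2f(z)^{-1/m}$.

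This radius is $O(h^{3/2})$, so $f\ge f(z)/2$ on the ball once $h_0$ is small. The ball therefore has probability at least $C_1^mh^{2m}/(2\Lambda)$. For large $C_1$, it contains no sample point with probability at most $n^{-3}$. If all these balls contain sample points, then (T1) holds, because $f$ is Lipschitz and $f\le\Lambda$.

For (T2), condition on $x_j$. Each of the two sums has $n-1$ independent terms in $[0,1]$, with mean and variance $O(h^m)$, and one further term equal to 1. By Bernstein's inequality, with probability at least $1-n^{-3}$ each normalized sum is within
$$C\big(\sqrt{h^m\log n/n}+\log n/n\big)\le Ch^{3m/2}\le Ch^{m+1}$$
of the corresponding integral. A union bound finishes the proof, since $n$ is large when $h_0$ is small. □

**Lemma 4.5** *If two typical configurations have distance matrices that differ by at most $3h^2$ in every entry, then $|f(x_j)-f'(x_j')|\le Ch$ for all $j$.*

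**Proof.** Fix $j$, and put
$$\phi=f(x_j),\qquad\phi'=f'(x_j'),\qquad v=\int\chi_{x_j}\,\mathrm{dvol},\qquad v'=\int\chi_{x_j'}\,\mathrm{dvol}'.$$
We may assume $\phi\ge\phi'$. By Lemma 4.2(c), both $v$ and $v'$ lie in $[h^m/C,Ch^m]$.

The terms $\chi_{x_j}(x_k)$ and $\chi_{x'_j}(x'_k)$ differ by at most $Ch$, and both vanish unless $x_k\in B(x_j,2h)$. By (T2) and the Lipschitz bound on the densities,
$$|\phi v-\phi'v'|\le Ch^{m+1}.\tag{5}$$
In particular, $\phi'\ge\phi/C-Ch$.

Let $K$ be a large constant. If $\phi\le Kh$, there is nothing to prove. Otherwise, both densities are at least $\phi/C\ge h$ on the balls of radius $10h$ around $x_j$ and $x_j'$.

By (T1), the hypotheses of Proposition 4.3 then hold with distinguished index $j$ and $\varepsilon=Ch^2\phi^{-1/m}$. Indeed, for large $C$ this is at least $3h^2$. It is also $O(h^{3/2})$, and so is at most $h/100$ for small $h_0$. Hence $|v-v'|\le Ch^{m+1}\phi^{-1/m}$. By (5),
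$$(\phi-\phi')v'\le Ch^{m+1}+\phi|v-v'|\le Ch^{m+1}\big(1+\phi^{1-1/m}\big).$$
Since $\phi\le\Lambda$, the claim follows. □

**Proof of Theorem 4.1.** Each typical configuration gives a distance matrix and a vector of density values. Fix a dense sequence in the set of these pairs, viewed as a subset of $\mathbb R^{n^2}\times\mathbb R^n$.

Given $D$, find the first pair whose matrix is within $2h^2$ of $D$ in every entry, and let $\hat f$ be its density vector. Put $\hat f=0$ if there is no such pair. This defines a Borel function of $D$.

Suppose that the true configuration is typical, which has probability at least $1-1/n$ by Lemma 4.4. Such a pair then exists, and its matrix is within $3h^2$ of the true one. Lemma 4.5 gives the error bound.

For the second assertion, enlarge $C$ so that $C\ge\max\{1,8c\}$. By (T1), every point of $\{f\ge h\}$ is within $h$ of the sample once $h_0$ is small. Lemma 2.2 therefore applies with $\delta=4h$ and $e=Ch$. □

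## 5 Conclusion

The density values in [5] carry information that distances cannot replace. On manifolds with boundary, no uniform guarantee is possible without them under the original hypotheses. On the closed manifolds considered here, they can be removed, but the required gap grows from order $\eta$ to order $\sqrt\eta$.

For closed surfaces of bounded area, our bounds match in both $n$ and $\eta$. In dimension $m\ge3$, we have not determined the optimal dependence on $n$, whose exponent lies between $1/(2m)$ and $1/(m+2)$. We also do not know whether the upper curvature bound is needed there for the rate $\sqrt\eta$; it is used only in Lemma 4.2. Finally, our estimator searches over manifolds, and it remains to attain the same rates in polynomial time.

## References

[1] S. B. Alexander, I. D. Berg and R. L. Bishop. Geometric curvature bounds in Riemannian manifolds with boundary. *Trans. Amer. Math. Soc.*, 339, 1993.

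[2] S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh and L. Wasserman. Cluster trees on manifolds. arXiv:1307.6515, 2013.

[3] C. Berenfeld and M. Hoffmann. Density estimation on an unknown submanifold. arXiv:1910.08477, 2019.

[4] T. Berry and T. Sauer. Density estimation on manifolds with boundary. arXiv:1511.08271, 2015.

[5] F. Chazal, L. Guibas, S. Oudot and P. Skraba. Persistence-based clustering in Riemannian manifolds. INRIA Research Report 6968, 2009.

[6] J. Cheeger and D. G. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

[7] J. Dibble. The convexity radius of a Riemannian manifold. *Asian J. Math.*, 21, 2017.

[8] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. *Found. Comput. Math.*, 20, 2020.

[9] H. Huang, P. Jiradilok and E. Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026.

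[10] S. Ivanov. Local monotonicity of Riemannian and Finsler volume with respect to boundary distances. *Geom. Dedicata*, 164, 2013.

[11] A. Lytchak and K. Nagano. Geodesically complete spaces with an upper curvature bound. *Geom. Funct. Anal.*, 29, 2019.

[12] K. Nagano. A volume convergence theorem for Alexandrov spaces with curvature bounded above. *Math. Z.*, 241, 2002.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Appendix — Proof of Lemma 2.2

Let $p_1,\dots,p_k$ be peaks representing the prominent points of $\mathrm D_0f$. Separation has two consequences.

**(A)** No path joins distinct peaks $p_i,p_j$ while keeping $f>\min\{f(p_i),f(p_j)\}-d_2$. Otherwise the younger peak would have prominence less than $d_2$.

**(B)** Every $x$ is joined to some $p_i$ by a path on which $f\ge f(x)-d_1-e$. Indeed, the oldest peak in the component of $x$ at that level has prominence greater than $d_1$, so it is prominent.

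Paths can be transferred between the graph and the manifold.

**(P1)** A graph path on which $\hat f>t$ gives a path in $X$ on which $f>t-2e$. To see this, replace each edge by a shortest path, which has length at most $2\delta$.

**(P2)** A path in $X$ on which $f\ge t\ge e$ gives a graph path on which $\hat f\ge t-2e$, between any sample points within $\delta/4$ of its endpoints. To see this, subdivide it into steps of length at most $\delta/4$ and move each subdivision point to a sample point within $\delta/4$.

Choose a sample point $v_i$ within $\delta/4$ of $p_i$, so that $\hat f(v_i)\ge f(p_i)-2e$. Let $C_i$ be its component in the subgraph spanned by
$$\{\hat f>f(p_i)-d_2+3e\}.$$
By (P1) and (A), the sets $C_i$ are pairwise disjoint.

*Each $C_i$ contains a root.* Its highest vertex $w$ satisfies $\hat f(w)\ge f(p_i)-2e>\tau$. Since $\tau<d_2-5e$, every path from $w$ on which $\hat f>\hat f(w)-\tau$ stays in $C_i$. Thus $w$ is a root.

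*Each root lies in some $C_i$.* Let $v$ be a root. Then $f(v)-d_1-e\ge\tau-d_1-2e>e$. By (B) and (P2), $v$ is joined to some $v_i$ by a path on which
$$\hat f\ge\hat f(v)-d_1-4e>\hat f(v)-\tau.\tag{6}$$
Since $v$ is a root, $\hat f(v)\ge\hat f(v_i)\ge f(p_i)-2e$. The path therefore has $\hat f\ge f(p_i)-d_1-6e$. As $d_2-d_1>9e$, it lies in $C_i$.

*No $C_i$ contains two roots.* By disjointness, both roots would be joined to the same $v_i$ by paths satisfying (6). Concatenating these paths would show that the lower of the two is not a root.

Hence there are exactly $k$ roots. □
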